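# A Perceptron-Style Proof of the DUOL Mistake Bound

Claude

*Autonomous unpublished manuscript*

The double updating algorithm DUOL of Zhao, Hoi and Jin [1] has a mistake bound, valid when its weight cap $C$ is sufficiently large, which they proved by dual ascent. This note derives the same bound from one invariant: *the squared norm of the classifier never exceeds the sum of its weights.* The proof expands three squares and uses no outside result.

## Framework of Online Learning

The learner starts from $f_0=0$. On round $t=1,\dots,T$ it sees $x_t\in\mathbb R^n$, predicts $\operatorname{sign} f_{t-1}(x_t)$ with $\operatorname{sign}0=+1$, and is told the label $y_t\in\{-1,+1\}$. Let $M$ be the number of wrong predictions.

Classifiers lie in the reproducing kernel Hilbert space $H_\kappa$ of a kernel $\kappa$. Throughout, $\kappa(x_t,x_t)\le1$ for all $t$. Put $z_t=y_t\kappa(x_t,\cdot)$, so that

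$$\|z_t\|\le1,\qquad \langle f,z_t\rangle=y_tf(x_t),\qquad \langle z_s,z_t\rangle=y_sy_t\kappa(x_s,x_t).$$

A mistake on round $t$ implies $\langle f_{t-1},z_t\rangle\le0$. The hinge loss is $\ell(m)=\max(0,1-m)$, and we write $L(f)=\sum_{t=1}^T\ell(y_tf(x_t))$.

## Kernel Based Perceptron

After a mistake, the Perceptron adds $z_t$ to its classifier. Its classical analysis [3, 4] rests on the expansion

$$\|g+v\|^2=\|g\|^2+2\langle g,v\rangle+\|v\|^2\le\|g\|^2+\|v\|^2\qquad\text{if }\langle g,v\rangle\le0. \tag{1}$$

So one unit of weight adds at most one unit of squared norm.

## Motivation

Fix $\rho\in[0,1)$. Suppose round $t$ is a mistake. As in [1], an earlier support vector $(x_b,y_b)$ is an **auxiliary example** if

- it is misclassified too: $\langle f_{t-1},z_b\rangle\le0$;
- it conflicts with the new example: $\langle z_t,z_b\rangle\le-\rho$.

Two conflicting examples partly cancel:

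$$\|z_t+z_b\|^2=\|z_t\|^2+\|z_b\|^2+2\langle z_t,z_b\rangle\le2(1-\rho). \tag{2}$$

We will therefore treat a double update as a single Perceptron step along the short vector $z_t+z_b$.

## Related Work

- **Double updating.** The algorithm and the bound are due to [1], where the bound is Theorem 3. The journal paper [2] develops the method further. I know of no earlier proof of the bound other than by dual ascent.
  - [1] P. Zhao, S. C. H. Hoi, R. Jin. DUOL: A double updating approach for online learning. NIPS 2009.
  - [2] P. Zhao, S. C. H. Hoi, R. Jin. Double updating online learning. JMLR 12, 1587–1615, 2011.

- **Perceptron.** The method below is that of Block and Novikoff [3, 4]. Steps along a sum of misclassified examples, and the use of the squared distance to a comparator, are also classical [5]. Short direct proofs of hinge-loss bounds for single updates appear in [6] and [7, Theorem 12]. This note contributes only the observation that the method yields the DUOL bound exactly, once one counts weight instead of mistakes.
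  - [3] H. D. Block. The perceptron: A model for brain functioning. I. Reviews of Modern Physics 34, 1962.
  - [4] A. B. J. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
  - [5] R. O. Duda, P. E. Hart. *Pattern Classification and Scene Analysis*, Chapter 5. Wiley, 1973.
  - [6] M. Mohri, A. Rostamizadeh. Perceptron mistake bounds. arXiv:1305.0208.
  - [7] Y. Wang, R. Khardon, D. Pechyony, R. Jones. Online learning with pairwise loss functions. arXiv:1301.5332.

- **Dual ascent and large margins.** The proof in [1] uses the framework of [8]. The idea that correlations between examples govern the safe size of a joint step also appears in [9]. Remark 1 mentions the updates of [10].
  - [8] S. Shalev-Shwartz, Y. Singer. Online learning meets optimization in the dual. COLT 2006.
  - [9] M. Takáč, A. Bijral, P. Richtárik, N. Srebro. Mini-batch primal and dual methods for SVMs. arXiv:1303.2314.
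  - [10] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. JMLR 7, 2006.

## DUOL

DUOL maintains $f_t=\sum_i\gamma_iz_i$, with all weights initially zero. Let $\eta=1/(1-\rho)$. After a mistake on round $t$ it makes one of two updates.

- **Double update.** If there is an auxiliary example, choose one, $b$, by any rule. Set $\gamma_t\leftarrow\min(C,\eta)$ and $\gamma_b\leftarrow\min(C,\gamma_b+\eta)$.
- **Single update.** Otherwise set $\gamma_t\leftarrow\min(C,1)$.

Let $M_d(\rho)$ be the number of double updates, and let $W_t=\sum_i\gamma_i$ be the total weight after round $t$.

The cap $C$ is **sufficiently large** if it truncates no update: $C\ge1$, and $C\ge\gamma_b+\eta$ just before each double update. The latter condition is the hypothesis of Theorem 1 in [1]. A weight grows by at most $\eta$ per round, so every $C\ge T/(1-\rho)$ qualifies.

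**Theorem 1.** *If $C$ is sufficiently large, then $\|f_t\|^2\le W_t$ for all $t$.*

*Proof.* Both sides start at zero. A single update adds $v=z_t$ to the classifier and $1$ to the total weight, and $\|v\|^2\le1$. A double update adds $v=\eta(z_t+z_b)$ to the classifier and $2\eta$ to the total weight, and $\|v\|^2\le2\eta^2(1-\rho)=2\eta$ by (2). In both cases $v$ is a positive combination of misclassified examples, so $\langle f_{t-1},v\rangle\le0$. By (1), the squared norm grows by no more than the total weight does. ∎

## Mistake Bound

**Theorem 2** (Theorem 3 of [1]). *Let $(x_1,y_1),\dots,(x_T,y_T)$ be any sequence in $\mathbb R^n\times\{-1,+1\}$ with $\kappa(x_t,x_t)\le1$. Let $0\le\rho<1$, and let $C$ be sufficiently large. Then the number of mistakes of DUOL satisfies*

$$M\le2\min_{f\in H_\kappa}\Big(\frac12\|f\|^2+C\sum_{t=1}^T\ell(y_tf(x_t))\Big)-\frac{1+\rho}{1-\rho}\,M_d(\rho).$$

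*Proof.* Fix $f\in H_\kappa$. The final weights lie in $[0,C]$, and $m\ge1-\ell(m)$ for all $m$. Hence $\langle f,f_T\rangle=\sum_i\gamma_i\,y_if(x_i)\ge W_T-CL(f)$. Together with Theorem 1, this gives

$$0\le\|f-f_T\|^2\le\|f\|^2-2\big(W_T-CL(f)\big)+W_T. \tag{3}$$

Thus $W_T\le\|f\|^2+2CL(f)$ for every $f$. The theorem follows because

$$W_T=\big(M-M_d(\rho)\big)+2\eta M_d(\rho)=M+\frac{1+\rho}{1-\rho}\,M_d(\rho).\qquad∎$$

**Comparison with the original proof.** The argument in [1] forms the dual of the SVM problem and invokes weak duality through [8]. It then analyses the dual increment as a function of two weights, and adds up the different gains of single and double updates.

The two proofs are related: $W_t-\frac12\|f_t\|^2$ is the dual objective, and the square in (3) does the job of weak duality. Here, however, there is no dual problem to derive, no duality theorem to import, and no two-variable increment to analyse. Both kinds of update obey the same inequality (1). The coefficient $\frac{1+\rho}{1-\rho}=2\eta-1$ is simply the extra weight that a double update adds.

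The following remarks are not part of the proof. They concern variants that choose other weights, or that also update after correct predictions.

**Remark 1 (optimized and passive-aggressive steps).** Let $\Phi_t=2W_t-\|f_t\|^2$. The proof of Theorem 1 shows that, from any state, an untruncated single or double update raises $\Phi$ by at least $1$ or $2\eta$, respectively. Keeping $\|f_T\|^2$ in place of the last $W_T$ in (3) gives $\Phi_T\le\|f\|^2+2CL(f)$.

So, as in [8], the bound survives if any round's weights are replaced by others in $[0,C]$ that make $\Phi$ at least as large. Here $C$ must still be sufficiently large, and $M_d(\rho)$ counts the mistakes that have an auxiliary example. This covers exact optimization of the two weights. It also covers PA-I steps [10] on correctly classified examples with loss $\ell_t>0$. Such a step has size $\delta\in[0,C]$ with $\delta\|z_t\|^2\le\ell_t$, and it changes $\Phi$ by $\delta(2\ell_t-\delta\|z_t\|^2)\ge0$.

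**Remark 2 (fixed steps after correct predictions).** The bound would be false if the fixed-weight updates were made whenever the hinge loss is positive. Take the linear kernel on $\mathbb R^3$, all labels $-1$, $c=0.99$, and

$$z_1=z_2=c\,(1,0,0),\qquad z_3=c\,(0,1,0),\qquad z_4=c\,\big(-\tfrac15,\tfrac25,\tfrac2{\sqrt5}\big).$$

No auxiliary example arises, so for $C\ge1$ that variant gives each example weight $1$. The margins on arrival are $0,c^2,0,0$, so $M=3$. But $f=c^{-1}(1,1,2/\sqrt5)$ has $L(f)=0$ and $\|f\|^2=2.8/c^2<3$.

## Conclusions

- When the cap truncates nothing, a double update is a Perceptron step along the sum of two conflicting examples, and it preserves $\|f_t\|^2\le W_t$.
- This invariant and $\|f-f_T\|^2\ge0$ give the DUOL mistake bound with its original constants, for sufficiently large $C$ and without any separability assumption.
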